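\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,algorithm,algorithmic,booktabs}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\one}{\bm{1}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Sign Steps for Positive Linear Programs: Provable Parallel Acceleration without Bounded Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Positive linear programs can be solved approximately in a number of parallel rounds that does not depend on the size of their coefficients. The known price of this width independence is a poor dependence on the accuracy $\epsilon$: $\tO(\epsilon^{-3})$ rounds for mixed packing and covering, and $\tO(\epsilon^{-2})$ rounds for pure packing or pure covering. We give a deterministic, width-independent method that solves all three problems in $\tO(\epsilon^{-1})$ rounds and $\tO(N/\epsilon)$ work, where $N$ is the number of nonzero coefficients. For mixed problems, this also improves the sequential running times known to us. The inner solver follows the way in which Sun et al.\ analyze sign-based training when the smoothness constants grow with the gradient: bounded sign steps let the descent pay for unbounded curvature. In the outer loop, a look-ahead cancels the first-order drift of a momentum. The method is local, and in the message-passing model its dependence on $\epsilon$ is optimal up to logarithms. It extends to linear inequalities with coefficients of both signs.
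\end{abstract}

\section{Introduction}

Many problems of resource allocation and combinatorial optimization reduce to the mixed packing and covering problem
\begin{equation}\label{model}
\textrm{find }\bm{x}\in\RR^d,\ \bm{x}\geq\bm{0},\quad\textrm{such that}\quad \bm{P}\bm{x}\leq\one,\quad \bm{C}\bm{x}\geq\one .
\end{equation}
Here $\bm{P}$ and $\bm{C}$ are nonnegative matrices with $n$ rows and $N$ nonzero entries in total. An \emph{$\epsilon$-solution} is a vector $\bm{x}\geq\bm{0}$ with $\bm{P}\bm{x}\leq(1+\epsilon)\one$ and $\bm{C}\bm{x}\geq(1-\epsilon)\one$. A solver must return one, or report correctly that \eqref{model} is infeasible. Packing programs, covering programs and nonnegative linear systems are special cases.

Since the work of Luby and Nisan \cite{LN}, parallel solvers have relied on updates that are essentially of the form
\begin{equation}\label{classic}
x_j\leftarrow x_j\exp(-\gamma\sigma_j),\qquad \sigma_j\in[-1,1],
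\end{equation}
where $\sigma_j$ is determined by the sign, or a truncated value, of a partial derivative of an exponential penalty. Thus \eqref{classic} is sign descent in the variables $\ln x_j$. The best round bounds for such solvers are $\tO(\epsilon^{-3})$ for \eqref{model} and $\tO(\epsilon^{-2})$ for pure packing or covering \cite{MRWZ}. The accelerated rate $\epsilon^{-1}$ has been reached only by giving something up. Either the bound contains the width or a power of the dimension \cite{Nes,BI,BSW}, or the method is sequential and restricted to pure problems \cite{AO2,WRM}. This leaves the following question.
\begin{center}
\textit{Can positive linear programs, mixed ones included, be solved in $\tO(1/\epsilon)$ parallel rounds\\ of linear work each, with no dependence on the width?}
\end{center}
We prove that they can.

\subsection{Width and Gradient-Dependent Smoothness}

Scale the variables so that the largest entry in each nonzero column of $\bm{P}$ is one. The search may then be confined to the unit box, and the \emph{width} is the largest value that a row takes on that box. It plays the role of the Lipschitz constant in accelerated methods. It is already large in the system
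\begin{equation}\label{example}
\textstyle\sum_{j}x_j\leq1,\qquad d\,x_j\geq1\ \ (1\leq j\leq d),\qquad d\sum_jx_j\geq1 .
\end{equation}
This example shows two different obstacles. The packing row equals $1$ at the solution but reaches $d$ on the box, so the iterates have to be kept in a small part of the box. The last covering row equals $d$ at the only feasible point, so no restriction of the domain can make it small.

Unbounded Lipschitz constants also arise in the training of neural networks. Sun et al.\ \cite{Sun} study sign methods under the local conditions
\begin{align*}
\|\nabla f(\bm{y})-\nabla f(\bm{x})\|&\leq(L_1+L_2\|\nabla f(\bm{x})\|)\|\bm{y}-\bm{x}\|,\\
\|\nabla^2 f(\bm{y})-\nabla^2 f(\bm{x})\|_{\mathrm{op}}&\leq(H_1+H_2\|\nabla f(\bm{x})\|)\|\bm{y}-\bm{x}\|,
\end{align*}
and the exponential function is one of their examples. Their argument has two parts. First, a sign step has bounded length and gains an amount proportional to the gradient, so it can pay for an error that is also proportional to the gradient. Second, evaluating the gradient at a look-ahead point cancels the first-order drift of the momentum. The second-order remainder has an unbounded coefficient, but it is paid for in the same way. Acceleration therefore needs no uniform Lipschitz constant.

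Our inner solver applies the first part of this reasoning to the exponential penalty of \eqref{model}, and the analysis of our outer loop resembles the second. The theorems of \cite{Sun} concern stochastic nonconvex optimization and are not invoked. All the estimates that we need are proved below.

\subsection{More Related Works}

Three lines of work bear on our result.

\textbf{Width-independent solvers.}
The method of \cite{LN} takes $\tO(\epsilon^{-4})$ rounds on pure problems, and Young \cite{Y1} obtained the same exponent for \eqref{model}. Allen-Zhu and Orecchia \cite{AO1} lowered the exponent for pure problems by truncating the gradient and coupling a mirror-descent inequality with a descent inequality. Our proof of Proposition \ref{pro-sign} is a strongly convex version of their argument. Mahoney, Rao, Wang and Zhang \cite{MRWZ} obtained the exponents $3$ and $2$ quoted above. Sequentially, randomized coordinate methods solve pure problems in $\tO(N/\epsilon)$ time \cite{AO2,WRM}. For mixed problems the sequential bounds are $\tO(N/\epsilon^2)$ \cite{Y2} and, with randomization, $\tO(N/\epsilon+n/\epsilon^2+d/\epsilon^3)$ \cite{CQ}. Distributed solvers appear in \cite{KMW,AK}.

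\textbf{Accelerated solvers.}
Smoothing and prox methods \cite{Nes,Nem,BI} attain the rate $1/\epsilon$ with polynomial factors in the width or the dimension. Sherman \cite{She} introduced area-convex regularizers, in which the dual variables weight the primal regularizer. Boob, Sawlani and Wang \cite{BSW} used an entropic regularizer of this type to solve \eqref{model} in $\tO(\mathrm{width}/\epsilon)$ rounds. Related techniques give $\tO(1/\epsilon)$ iterations for bipartite matching \cite{AJJST} and, with a convex flow solver as a subroutine, for multicommodity flow \cite{CGS}. We take the weighted entropy from this line of work, and our look-ahead is a delayed and clipped form of its coupling term. The use of a high-order penalty to keep iterates bounded has a precedent in \cite{CGS}. Our implicit update of the multipliers is that of the exponential multiplier method \cite{TB}.

\textbf{Sign methods and weak smoothness.}
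Gradient-dependent smoothness was proposed in \cite{Zhang}, and a coordinatewise form was used for sign methods in \cite{Craw}. The second-order form appears in \cite{Sun} and in \cite{Xie}. The look-ahead momentum analyzed in \cite{Sun} goes back to \cite{Arn,CM}.

\subsection{Contributions}

\begin{itemize}
\item We solve \eqref{model} deterministically in $\OO(\epsilon^{-1}\log^5(nd/\epsilon))$ rounds of $\OO(N)$ work. This lowers the exponent of $1/\epsilon$ in the parallel depth from $3$ to $1$ for mixed problems, and from $2$ to $1$ for pure problems.
\item The total work is $\tO(N/\epsilon)$. To our knowledge, no width-independent method had this running time on mixed problems, even sequentially.
\item The method runs in the message-passing model with the same number of rounds, which is optimal there up to logarithms.
\item We extend the result to arbitrary linear inequalities in nonnegative variables. The width is replaced by the size of the positive part of the rows at a single solution.
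\end{itemize}

\noindent\textbf{Notation:}
Inequalities, minima and scalar functions act on vectors coordinatewise, and $\odot$ is the coordinatewise product. The entrywise positive part and absolute value of a matrix are $\bm{A}_+$ and $|\bm{A}|$. The symbol $\tO$ hides powers of $\log(nd/\epsilon)$. Zero rows and zero columns of the constraint system are dealt with beforehand, so $N\geq\max\{n,d\}$. A \emph{round} consists of $\OO(1)$ coordinatewise operations and $\OO(1)$ products with matrices, or their transposes, supported on the nonzero pattern of the input. It costs $\OO(N)$ work and $\OO(\log N)$ depth. Real arithmetic, $\exp$ and $\ln$ have unit cost. For $u,v>0$ we write
$$h(u):=u-u\ln u,\qquad \kl(u,v):=u\ln(u/v)-u+v .$$

\section{Setup}

Let $0<\epsilon\leq1$. Throughout the paper,
$$Z:=100nd/\epsilon,\qquad L:=1+\ln Z,\qquad \Omega:=[1/Z,1]^d .$$
Since $Z\geq100$, we have $5\leq L\leq Z/10$ and $L^2\leq Z/3$.

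\subsection{Sign Steps under Coordinatewise Weak Smoothness}

The subproblems in our method have no useful Lipschitz constant. They satisfy the following condition, in which distances are relative and the curvature in coordinate $j$ may grow with the $j$-th partial derivative.

\begin{assumption}\label{ass}
The function $F$ is differentiable near $\Omega$, and $\bm{v}^0\in\Omega$. There are a positive vector $\bm{a}$ and constants $0<\mu\leq1/4$, $\kappa\geq1$ such that the following hold for every $\bm{u}\in\Omega$ with $F(\bm{u})\leq F(\bm{v}^0)$, where $\bm{g}:=\nabla F(\bm{u})$.
\begin{itemize}
\item[(i)] $\bm{g}\geq-\bm{a}$.
\item[(ii)] For all $\bm{v}\in\Omega$, \ $F(\bm{v})\geq F(\bm{u})+\langle\bm{g},\bm{v}-\bm{u}\rangle+\mu\sum_ja_j\kl(v_j,u_j)$.
\item[(iii)] For all $\bm{v}\in\Omega$ with $|\bm{v}-\bm{u}|\leq\bm{u}/\kappa$,
$$F(\bm{v})\leq F(\bm{u})+\langle\bm{g},\bm{v}-\bm{u}\rangle+\kappa\sum_j(a_j+|g_j|)\frac{(v_j-u_j)^2}{u_j}.$$
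\end{itemize}
\end{assumption}

Let $\Pi$ be the projection onto $[1/Z,1]$. The \emph{clipped sign step} is
\begin{equation}\label{sign}
v_j^{k+1}=\Pi\big(v_j^k\exp(-\gamma\sigma_j^k)\big),\qquad
\sigma_j^k=\frac{\nabla_jF(\bm{v}^k)}{\max\{a_j,|\nabla_jF(\bm{v}^k)|\}} .
\end{equation}
When a partial derivative exceeds its threshold $a_j$, only its sign is used.

\begin{proposition}\label{pro-sign}
Let Assumption \ref{ass} hold, let $\gamma=1/(8\kappa)$, and let $\bar{\bm{v}}$ minimize $F$ on $\Omega$. Then $F(\bm{v}^k)$ is nonincreasing in $k$, and
$$F(\bm{v}^k)-F(\bar{\bm{v}})\leq e^{-\gamma\mu k}\Big[F(\bm{v}^0)-F(\bar{\bm{v}})+\frac14\sum_ja_j\kl(\bar v_j,v_j^0)\Big].$$
\end{proposition}

\subsection{The Accelerated Sign Solver}

We write \eqref{model} as $\bm{A}^\circ\bm{x}\leq\bm{b}^\circ$, where $\bm{A}^\circ$ stacks $\bm{P}$ on $-\bm{C}$ and $\bm{b}^\circ$ stacks $\one$ on $-\one$. If column $j$ has a positive entry, put $c_j:=1/\max_iA^\circ_{ij}$. Otherwise put $c_j:=3Z/\min\{|A^\circ_{ij}|:A^\circ_{ij}\neq0\}$. The normalized instance is
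\begin{equation}\label{normal}
A_{ij}:=\max\{c_jA^\circ_{ij},-3Z\},\qquad \bm{b}:=\bm{b}^\circ+\tfrac{\epsilon}{2}\one,\qquad \bm{B}:=|\bm{A}| .
\end{equation}
The entries of $\bm{A}$ lie in $[-3Z,1]$, and $\bm{b}\geq-\one$. A \emph{witness} is a point $\bm{u}^*\in\Omega$ with $\bm{A}\bm{u}^*\leq\bm{b}$ and $\bm{A}_+\bm{u}^*\leq2\cdot\one$. Lemma \ref{lem-normal} shows that a feasible instance has a witness.

The parameters are
\begin{equation}\label{param}
\eta=\frac1{100L},\quad \lambda=\frac{\eta}{40L},\quad q=6L,\quad \gamma=\frac1{72q},\quad
J=\Big\lceil\frac{1280L^2}{\gamma}\Big\rceil,\quad T=\Big\lceil\frac{600L^2}{\epsilon}\Big\rceil .
\end{equation}
Algorithm \ref{alg} builds a sum $\bm{s}^t=\bm{u}^1+\dots+\bm{u}^t$ of increments in $\Omega$. It maintains multipliers $\bm{y}^t\in\RR^n$, a look-ahead $\bm{z}^t\in\RR^n$, weights $\bm{w}^t\in\RR^d$ and a momentum $\bm{m}^t\in\RR^d$. The increment $\bm{u}^t$ approximately minimizes
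\begin{equation}\label{sub}
F_t(\bm{u}):=\langle\bm{m}^{t-1},\bm{u}\rangle+\langle\one,\bm{Y}_t(\bm{u})\rangle+\Psi(\bm{u})-\lambda\langle\bm{w}^t,h(\bm{u})\rangle,
\end{equation}
where
$$\bm{Y}_t(\bm{u}):=\exp\Big(\eta\big[\bm{A}(\bm{s}^{t-1}+\bm{u})-t\bm{b}\big]+\bm{z}^{t-1}\Big),\qquad
\Psi(\bm{u}):=\sum_{i=1}^n\exp\big(q[(\bm{A}_+\bm{u})_i-2]\big).$$

\begin{algorithm}[H]
\caption{Accelerated Sign Solver for Linear Programs (A-SignLP)}\label{alg}
\begin{algorithmic}
\REQUIRE the instance \eqref{normal} and the parameters \eqref{param}
\STATE \textbf{Initialization}: $\bm{s}^0=\bm{m}^0=\bm{0}$, \ $\bm{u}^0=\one$, \ $\bm{z}^{-1}=\bm{z}^0=\min\{\lambda\bm{B}h(\bm{u}^0),\eta\one\}$, \ $\bm{y}^{-1}=\bm{y}^0=\exp(\bm{z}^0)$
\FOR{$t=1,\ldots,T$}
\STATE \textbf{step 1}: $\bm{w}^t=\bm{B}^\top\bm{y}^{t-1}$
\STATE \textbf{step 2}: run $J$ steps of \eqref{sign} on $F_t$ from $\bm{v}^0=\one/Z$ with $\bm{a}=2\eta\bm{w}^t$, and set $\bm{u}^t=\bm{v}^J$
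\STATE \textbf{step 3}: $\bm{y}^t=\bm{Y}_t(\bm{u}^t)$, \ $\bm{s}^t=\bm{s}^{t-1}+\bm{u}^t$
\STATE \textbf{step 4}: $\bm{m}^t=\lambda\bm{w}^t\odot h'(\bm{u}^t)$, \ $\bm{z}^t=\min\{\lambda\bm{B}h(\bm{u}^t),\eta\one\}$
\STATE \textbf{step 5}: if $\|\bm{y}^t\|_1>Z^3$, stop and report ``infeasible''
\ENDFOR
\STATE \textbf{return} $\bm{x}=\bm{c}\odot\bm{s}^T/T$
\end{algorithmic}
\end{algorithm}

To see why $\bm{m}^t$ is a momentum, suppose that $\bm{u}^t$ were an exact interior minimizer of $F_t$. Then
$$\bm{m}^t=\bm{m}^{t-1}+\eta\bm{A}^\top\bm{y}^t+\nabla\Psi(\bm{u}^t),\qquad u_j^t=\exp\big(-m_j^t/(\lambda w_j^t)\big).$$
So $\bm{m}^t$ accumulates gradients of the penalty, and the increment depends on it after a coordinatewise normalization by $\bm{w}^t$.

The barrier $\Psi$ removes the first obstacle in \eqref{example}, since it keeps the packing rows of every increment bounded. Its curvature is not bounded in terms of $\bm{w}^t$. It is bounded in terms of $\bm{w}^t$ and the gradient together, and this is enough for sign steps.

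\begin{proposition}\label{pro-sub}
Suppose that A-SignLP reaches iteration $t$. Then $F_t$ satisfies Assumption \ref{ass} with $\bm{v}^0=\one/Z$, $\bm{a}=2\eta\bm{w}^t$, $\mu=1/(80L)$ and $\kappa=9q$. Moreover,
\begin{equation}\label{vi}
\bm{A}_+\bm{u}^t\leq3\cdot\one\qquad\textrm{and}\qquad\langle\nabla F_t(\bm{u}^t),\bm{u}^t-\bm{v}\rangle\leq1\quad\textrm{for all }\bm{v}\in\Omega .
\end{equation}
\end{proposition}

\textbf{The role of the look-ahead.}
The normalization $\bm{w}^t$ changes with $t$, and this makes the momentum drift. The resulting error is of first order in $\bm{y}^t-\bm{y}^{t-1}$. On a packing row, adding $\bm{z}^{t-1}$ to the exponent means, before clipping, that the penalty is evaluated ahead of $\bm{s}^t$, at $\bm{s}^t+(\lambda/\eta)h(\bm{u}^{t-1})$. This cancels the first-order error. The remainder is of second order and is proportional to the multipliers, which are large. The progress of a step is proportional to the same multipliers, and it absorbs the remainder.

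The clipping of $\bm{z}^t$ removes the second obstacle in \eqref{example}. The multiplier of a heavily covered row decreases, and then the uncancelled error has a favorable sign. The error can be harmful only when a row passes from light to heavy coverage in one iteration, and such a jump produces enough progress to pay for it. Lemma \ref{lem-row} makes both statements precise.

\section{Convergence and Parallel Acceleration without Bounded Width}

\begin{theorem}\label{th1}
Let $0<\epsilon\leq1/2$.

1. A-SignLP returns an $\epsilon$-solution of \eqref{model}, or reports correctly that \eqref{model} is infeasible. It is deterministic and uses $\OO(L^5/\epsilon)$ rounds, where $L=\OO(\log(nd/\epsilon))$. Its work is $\OO(NL^5/\epsilon)$ and its depth is $\OO(L^6/\epsilon)$.

2. With $\OO(\log(L/\epsilon))$ calls to A-SignLP, one finds a feasible point whose value is within a factor $1+\OO(\epsilon)$ of the optimum for either of the programs
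$$\max\{\langle\one,\bm{x}\rangle:\bm{P}\bm{x}\leq\one,\ \bm{x}\geq\bm{0}\},\qquad
\min\{\langle\one,\bm{x}\rangle:\bm{C}\bm{x}\geq\one,\ \bm{x}\geq\bm{0}\}.$$
\end{theorem}

General positive costs reduce to part 2 by scaling the columns. The bounds do not involve the magnitudes of the coefficients, even inside a logarithm. The table compares them with the best earlier bounds known to us, omitting logarithmic factors.

\begin{center}
\begin{tabular}{llll}
\toprule
Problem & Method & Depth & Work\\
\midrule
pure & \cite{MRWZ} & $\epsilon^{-2}$ & $N\epsilon^{-2}$\\
pure & \cite{AO2,WRM} (randomized) & sequential & $N\epsilon^{-1}$\\
mixed & \cite{Y2} & sequential & $N\epsilon^{-2}$\\
mixed & \cite{CQ} (randomized) & sequential & $N\epsilon^{-1}+n\epsilon^{-2}+d\epsilon^{-3}$\\
mixed & \cite{MRWZ} & $\epsilon^{-3}$ & $N\epsilon^{-3}$\\
mixed & \cite{BSW} & $\mathrm{width}\cdot\epsilon^{-1}$ & $N\cdot\mathrm{width}\cdot\epsilon^{-1}$\\
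\midrule
pure and mixed & Theorem \ref{th1} & $\epsilon^{-1}$ & $N\epsilon^{-1}$\\
\bottomrule
\end{tabular}
\end{center}

Our logarithmic factor is larger than in the earlier bounds, so the gain begins when $1/\epsilon$ exceeds a fixed power of $\log(nd)$. We have not optimized this power or the constants.

\section{Extension to Distributed Settings}

Consider the network that has a node for every variable, a node for every constraint, and an edge for every nonzero coefficient. Each node knows $n$, $d$, $\epsilon$ and its own column or row. In a communication round, every node sends a message to each of its neighbors. At the end, every variable outputs its own value.

\begin{theorem}\label{th2}
1. If \eqref{model} is feasible and $0<\epsilon\leq1/2$, the network can compute an $\epsilon$-solution deterministically in $\OO(L^5/\epsilon)$ communication rounds, with $\OO(1)$ numbers in each message.

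2. Let $0<\epsilon\leq1/20$. Any algorithm that finds an $\epsilon$-solution of every feasible instance with probability greater than $1/2$ needs at least $1/(5\epsilon)$ communication rounds on some instance of size $\OO(1/\epsilon)$, even with unbounded messages.
\end{theorem}

Part 2 is a standard locality argument, included to show that part 1 is tight up to logarithms. For pure problems, $\tO(1/\epsilon)$ rounds were known with unbounded messages, by collecting subprograms and solving them exactly \cite{KMW}. The short-message method of \cite{KMW} takes $\epsilon^{-4}$ rounds up to logarithms.

\section{Concluding Remarks}

Our proofs never use the fact that the entries of a row have a common sign. Consider any system $\bm{A}^\circ\bm{x}\leq\bm{b}^\circ$, $\bm{x}\geq\bm{0}$, with $\bm{A}^\circ\in\RR^{n\times d}$.

\medskip
\noindent\textbf{Condition 1.} \textit{A number $\rho>0$ is known such that $\bm{b}^\circ\geq-\rho\one$ and some solution $\bm{x}^\circ$ satisfies $\bm{A}^\circ_+\bm{x}^\circ\leq\rho\one$.}
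\medskip

The condition is invariant under scaling of the columns, and it places no bound on the negative entries. Every feasible instance of \eqref{model} satisfies it with $\rho=1$.

\begin{proposition}\label{pro-general}
Under Condition 1, for $0<\epsilon\leq\rho$, a vector $\bm{x}\geq\bm{0}$ with $\bm{A}^\circ\bm{x}\leq\bm{b}^\circ+\epsilon\one$ can be found deterministically in $\OO\big((\rho/\epsilon)\log^5(2nd\rho/\epsilon)\big)$ rounds.
\end{proposition}

Our bounds count arithmetic operations. We have not analyzed bit complexity or run experiments. The lower bound in Theorem \ref{th2} concerns local algorithms, and it does not exclude a smaller depth with global operations. Lemma \ref{lem-row} treats one row at a time, so positive semidefinite programs would need a further idea.

\appendices

\section{Technical Lemmas}

\begin{lemma}\label{lem-h}
For $u,v>0$,
\begin{equation}\label{klfacts}
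h(u)=h(v)+h'(v)(u-v)-\kl(u,v),\qquad \kl(u,v)\geq(\sqrt u-\sqrt v)^2 .
\end{equation}
On $[1/Z,1]$ we have $0\leq h(u)\leq\min\{1,Lu\}$ and $0\leq h'(u)\leq L$. For $\bm{u},\bm{v}\in\Omega$ and every row $i$,
\begin{equation}\label{hell}
\Big(\sqrt{(\bm{B}h(\bm{u}))_i}-\sqrt{(\bm{B}h(\bm{v}))_i}\Big)^2\leq L\sum_jB_{ij}\kl(u_j,v_j).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem-normal}
Let $\bm{A}^\circ$ be any matrix without zero columns, let $\bm{b}^\circ\geq-\one$, and define $\bm{A},\bm{b}$ by \eqref{normal}. Then $\bm{A}^\circ(\bm{c}\odot\bm{u})\leq\bm{A}\bm{u}$ for all $\bm{u}\geq\bm{0}$. If Condition 1 holds with $\rho=1$, a witness exists.
\end{lemma}

\begin{lemma}\label{lem-growth}
If $t\geq1$, $\bm{u}\in\Omega$ and $\bm{A}_+\bm{u}\leq4\cdot\one$, then
$\bm{Y}_t(\bm{u})\leq\bm{y}^{t-1}\odot\exp\big(10\eta\one-\eta\bm{B}\bm{u}\big)$.
\end{lemma}

The next two lemmas bound the same quantity from opposite sides. Put
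$$\bm{\ell}^k:=\eta(\bm{A}\bm{u}^k-\bm{b}),\qquad \bm{H}^k:=\bm{B}h(\bm{u}^k),\qquad D_i^k:=\sum_jB_{ij}\kl(u_j^k,u_j^{k-1}),$$
$$Q_i^t:=\sum_{k=1}^t\Big[y_i^k\ell_i^k-\lambda(y_i^{k-1}-y_i^{k-2})H_i^k+\lambda y_i^{k-2}D_i^k\Big].$$
The second term in the bracket is the drift, and the third is the progress.

\begin{lemma}\label{lem-energy}
If a witness exists and \eqref{vi} holds in iterations $1,\ldots,t$, then $\sum_iQ_i^t\leq Z^2+t(n+1)$.
\end{lemma}

\begin{lemma}\label{lem-row}
If $\bm{A}_+\bm{u}^k\leq4\cdot\one$ for $1\leq k\leq t$, then $Q_i^t\geq y_i^t/2-y_i^0$ for every row $i$.
\end{lemma}

\section{Proof of Theorem \ref{th1}}

\textbf{Part 1.} A gradient of $F_t$ costs $\OO(1)$ rounds. The total is therefore $\OO(TJ)=\OO(L^5/\epsilon)$ rounds.

Suppose that the algorithm returns $\bm{x}$. Then $\|\bm{y}^T\|_1\leq Z^3$. Since $\bm{z}^{T-1}\geq\bm{0}$,
$$\eta(\bm{A}\bm{s}^T-T\bm{b})\leq\ln\bm{y}^T\leq3L\one .$$
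By Lemma \ref{lem-normal} and the inequality $3L/(\eta T)\leq\epsilon/2$,
$$\bm{A}^\circ\bm{x}\leq\bm{A}\bm{s}^T/T\leq\bm{b}+\tfrac\epsilon2\one=\bm{b}^\circ+\epsilon\one .$$
So $\bm{x}$ is an $\epsilon$-solution.

It remains to show that step 5 never stops the algorithm on a feasible instance. Such an instance has a witness by Lemma \ref{lem-normal}. Let $t\leq T$ be an iteration that is reached. By Proposition \ref{pro-sub}, \eqref{vi} holds in iterations $1,\ldots,t$. Lemmas \ref{lem-energy} and \ref{lem-row} give
$$\tfrac12\|\bm{y}^t\|_1\leq\|\bm{y}^0\|_1+Z^2+T(n+1).$$
We have $\|\bm{y}^0\|_1\leq e^\eta n\leq Z^2$ and
$$T(n+1)\leq1202L^2n/\epsilon\leq13L^2Z\leq5Z^2 .$$
Hence $\|\bm{y}^t\|_1\leq14Z^2\leq Z^3$, and the algorithm continues.

\medskip
\noindent\textbf{Part 2.} For the packing program, put $V_0:=\max_j(1/\max_iP_{ij})$. Its optimum $V^*$ lies in $[V_0,dV_0]$. To test a value $V$, add the covering row $\langle\one,\bm{x}\rangle/V\geq1$ and apply Part 1. Take a geometric grid with ratio $1+\epsilon$ that starts at $V_0$ and ends just above $dV_0$. It has $\OO(L/\epsilon)$ points. Bisect the grid, keeping a lower end at which a solution was returned and an upper end that is known to be infeasible. This ends with an $\epsilon$-solution $\bm{x}$ for a value $V$ with $V^*<(1+\epsilon)V$. The point $\bm{x}/(1+\epsilon)$ is feasible, and its value is at least $(1-\epsilon)(1+\epsilon)^{-2}V^*$.

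For the covering program, $V^*\in[V_0,nV_0]$ with $V_0:=\max_i(1/\max_jC_{ij})$. Add the packing row $\langle\one,\bm{x}\rangle/V\leq1$, and bisect a grid from $V_0/(1+\epsilon)$ to just above $nV_0$ with the roles of the two ends exchanged. This gives an $\epsilon$-solution $\bm{x}$ for a value $V<(1+\epsilon)V^*$. The point $\bm{x}/(1-\epsilon)$ is feasible, and its value is at most $(1+\epsilon)^2(1-\epsilon)^{-1}V^*$. \hfill$\square$

\section{Proof of Theorem \ref{th2}}

\textbf{Part 1.} Variable $j$ computes $c_j$ and sends it to its neighbors, after which both ends of every edge know $A_{ij}$. Vectors in $\RR^d$ are stored at the variables, and vectors in $\RR^n$ at the constraints. A product with $\bm{A}$, $\bm{A}_+$, $\bm{B}$ or a transpose takes one communication round. Step 5 is the only global operation. By the proof of Theorem \ref{th1}, it has no effect on a feasible instance and can be omitted.

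\medskip
\noindent\textbf{Part 2.} Let $k$ be the largest even integer with $(k+1)\epsilon<1/4$. For $\alpha\in\{1,2\}$, consider
$$\alpha x_0=1,\qquad x_j+x_{j+1}=1\quad(0\leq j<k),$$
where each equation is written as one packing row and one covering row. The two instances are feasible, with solutions $(1,0,1,\ldots)$ and $(\frac12,\frac12,\ldots)$. An $\epsilon$-solution satisfies $|x_{j+2}-x_j|\leq2\epsilon$, so $|x_k-x_0|\leq k\epsilon$. Thus $x_k>3/4$ when $\alpha=1$, and $x_k<3/4$ when $\alpha=2$.

Every node that knows $\alpha$ is at distance at least $2k$ from variable $k$. After fewer than $2k$ rounds, the output of that variable has the same distribution in both instances. It then fails on one of them with probability at least $1/2$. Finally, $2k\geq1/(2\epsilon)-6\geq1/(5\epsilon)$. \hfill$\square$

\section{Proofs of Propositions}

\subsection{Proof of Proposition \ref{pro-sign}}

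Write $\bm{u}=\bm{v}^k$, $\bm{u}^+=\bm{v}^{k+1}$, $\bm{g}=\nabla F(\bm{u})$ and $\sigma_j=\sigma_j^k$. Assume inductively that $F(\bm{u})\leq F(\bm{v}^0)$.

\textbf{Descent.} For every $j$ we have $g_j(u_j-u_j^+)\geq0$ and $|u_j^+-u_j|\leq2\gamma|\sigma_j|u_j\leq u_j/\kappa$. Since $(a_j+|g_j|)|\sigma_j|\leq2|g_j|$,
$$\kappa(a_j+|g_j|)\frac{(u_j^+-u_j)^2}{u_j}\leq4\kappa\gamma\,g_j(u_j-u_j^+)=\frac12g_j(u_j-u_j^+).$$
Assumption \ref{ass}(iii) now gives
\begin{equation}\label{descent}
0\leq\langle\bm{g},\bm{u}-\bm{u}^+\rangle\leq2\big(F(\bm{u})-F(\bm{u}^+)\big),
\end{equation}
which also continues the induction.

\textbf{Distance to the minimizer.} Put $\delta_j:=\ln(u_j/u_j^+)$. If $\gamma\sigma_j>\delta_j$, then $u_j^+=1/Z\leq\bar v_j$. If $\gamma\sigma_j<\delta_j$, then $u_j^+=1\geq\bar v_j$. In all cases $(\gamma\sigma_j-\delta_j)(u_j^+-\bar v_j)\leq0$. Together with $\delta_ju_j^+\leq u_j-u_j^+$, this yields
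\begin{equation}\label{mirror}
\gamma\sigma_j(u_j^+-\bar v_j)\leq u_j-u_j^+-\delta_j\bar v_j=\kl(\bar v_j,u_j)-\kl(\bar v_j,u_j^+).
\end{equation}
By Assumption \ref{ass}(i), $g_j=a_j\sigma_j+(g_j-a_j)_+$. The second part satisfies
\begin{equation}\label{excess}
\gamma(g_j-a_j)_+(u_j^+-\bar v_j)\leq g_j(u_j-u_j^+).
\end{equation}
Indeed, the left side is nonpositive if $g_j\leq a_j$ or $u_j^+=1/Z$. Otherwise $\delta_j=\gamma$, so $\gamma u_j^+\leq u_j-u_j^+$.

Let $K(\bm{u}):=\sum_ja_j\kl(\bar v_j,u_j)$. Split $\bm{u}-\bar{\bm{v}}=(\bm{u}-\bm{u}^+)+(\bm{u}^+-\bar{\bm{v}})$. Then \eqref{mirror}, \eqref{excess} and \eqref{descent} give
\begin{align*}
\gamma\langle\bm{g},\bm{u}-\bar{\bm{v}}\rangle&\leq K(\bm{u})-K(\bm{u}^+)+(1+\gamma)\langle\bm{g},\bm{u}-\bm{u}^+\rangle\\
&\leq K(\bm{u})-K(\bm{u}^+)+4\big(F(\bm{u})-F(\bm{u}^+)\big).
\end{align*}
Define $\Phi:=K+4(F-F(\bar{\bm{v}}))$. By Assumption \ref{ass}(ii) and $\mu\leq1/4$,
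$$\langle\bm{g},\bm{u}-\bar{\bm{v}}\rangle\geq F(\bm{u})-F(\bar{\bm{v}})+\mu K(\bm{u})\geq\mu\Phi(\bm{u}).$$
Hence $\Phi(\bm{u}^+)\leq(1-\gamma\mu)\Phi(\bm{u})$. Iterating and using $K\geq0$ proves the claim. \hfill$\square$

\subsection{Proof of Proposition \ref{pro-sub}}

Write $F=F_t$, $\bm{w}=\bm{w}^t$ and $\bm{a}=2\eta\bm{w}$. The vector $\bm{a}$ is positive because $\bm{B}$ has no zero column. Since iteration $t$ is reached, $\|\bm{y}^k\|_1\leq Z^3$ for $-1\leq k\leq t-1$. The row sums of $\bm{B}$ are at most $3Zd\leq Z^2$. Using $\lambda L\leq1$ and Lemma \ref{lem-h}, we get
\begin{equation}\label{size}
\|\bm{w}\|_1\leq Z^5,\qquad \bm{m}^{t-1}\geq\bm{0},\qquad \|\bm{m}^{t-1}\|_1\leq Z^5 .
\end{equation}

\textbf{The sublevel set.} We have $\bm{A}_+\bm{v}^0\leq\one$, so Lemma \ref{lem-growth} gives $F(\bm{v}^0)\leq Z^4+2Z^3+n\leq Z^5$. On $\Omega$ we have $F\geq\Psi-Z^5$. Every $\bm{u}\in\Omega$ with $F(\bm{u})\leq F(\bm{v}^0)$ therefore satisfies
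\begin{equation}\label{level}
\Psi(\bm{u})\leq2Z^5\leq e^q,\qquad\textrm{and hence}\qquad\bm{A}_+\bm{u}\leq3\cdot\one .
\end{equation}
Fix such a point $\bm{u}$, and let
$$\bm{g}=\nabla F(\bm{u})=\bm{m}^{t-1}+\nabla\Psi(\bm{u})+\big[\eta\bm{A}^\top\bm{Y}_t(\bm{u})-\lambda\bm{w}\odot h'(\bm{u})\big].$$

\textbf{Properties (i) and (ii).} By Lemma \ref{lem-growth}, the absolute value of the bracket is at most $(\eta e^{10\eta}+\lambda L)\bm{w}\leq\bm{a}$. Both $\bm{m}^{t-1}$ and $\nabla\Psi(\bm{u})$ are nonnegative. This proves (i), and also
\begin{equation}\label{selfbound}
\nabla\Psi(\bm{u})\leq\bm{a}+|\bm{g}|,\qquad |\bm{g}|\leq\bm{m}^{t-1}+\nabla\Psi(\bm{u})+\bm{a}.
\end{equation}
The first three terms of \eqref{sub} are convex. So (ii) follows from \eqref{klfacts} and $\lambda\bm{w}=\mu\bm{a}$.

\textbf{Property (iii).} Let $\bm{v}\in\Omega$ and $\bm{p}=\bm{v}-\bm{u}$, with $|\bm{p}|\leq\bm{u}/(9q)$. Let $\bm{\xi}$ lie on the segment from $\bm{u}$ to $\bm{v}$. By \eqref{level}, $q|\bm{A}_+(\bm{\xi}-\bm{u})|\leq\one/3$. Consequently
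$$\bm{A}_+\bm{\xi}\leq4\cdot\one,\qquad\nabla\Psi(\bm{\xi})\leq2\nabla\Psi(\bm{u}),\qquad\bm{\xi}\geq\bm{u}/2 .$$
For any vector $\bm{r}$, the Cauchy--Schwarz inequality gives $\langle\bm{r},\bm{p}\rangle^2\leq\langle|\bm{r}|,\bm{\xi}\rangle\sum_j|r_j|p_j^2/\xi_j$. We use this to bound the second derivative at $\bm{\xi}$, in direction $\bm{p}$, of each nonlinear term of $F$.

Since $se^{10\eta-s}\leq1$ for $s\geq0$, Lemma \ref{lem-growth} implies $\eta(\bm{B}\bm{\xi})_i(\bm{Y}_t(\bm{\xi}))_i\leq y_i^{t-1}$. The penalty thus contributes
$$\eta^2\sum_i(\bm{Y}_t(\bm{\xi}))_i(\bm{A}\bm{p})_i^2\leq\eta\sum_iy_i^{t-1}\sum_jB_{ij}\frac{p_j^2}{\xi_j}=\eta\sum_jw_j\frac{p_j^2}{\xi_j}.$$
The entropy contributes $\lambda\sum_jw_jp_j^2/\xi_j$. By \eqref{selfbound}, the barrier contributes
$$q^2\sum_ie^{q[(\bm{A}_+\bm{\xi})_i-2]}(\bm{A}_+\bm{p})_i^2\leq4q\sum_j\nabla_j\Psi(\bm{\xi})\frac{p_j^2}{\xi_j}\leq8q\sum_j(a_j+|g_j|)\frac{p_j^2}{\xi_j}.$$
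The three contributions add up to at most $2(8q+1)\sum_j(a_j+|g_j|)p_j^2/u_j$. Taylor's formula gives (iii) with $\kappa=9q$.

\textbf{Accuracy.} Since $\gamma=1/(8\kappa)$, Proposition \ref{pro-sign} applies. The point $\bm{u}^t$ lies in the sublevel set, so \eqref{level} gives the first part of \eqref{vi}. We have $F(\bm{v}^0)-\min_\Omega F\leq2Z^5$, and $\kl(v,1/Z)\leq L$ for $v\in[1/Z,1]$. The bracket in Proposition \ref{pro-sign} is therefore at most $3Z^5\leq Z^6/2$. As $\gamma\mu J\geq16L$,
$$F(\bm{u}^t)-\min_\Omega F\leq\theta/2,\qquad\textrm{where }\theta:=Z^{-10}.$$

Now take $\bm{u}=\bm{u}^t$. The entries of $\bm{A}_+$ are at most one, so $\nabla_j\Psi\leq q\Psi$. By \eqref{size}, \eqref{level} and \eqref{selfbound},
$$\sum_j(a_j+|g_j|)\leq3Z^5+2dqZ^5\leq Z^7 .$$
Let $\bm{v}\in\Omega$. Because $\kappa\leq Z^2/2$ and $u_j\geq1/Z$, the point $\bm{u}+\theta(\bm{v}-\bm{u})$ is admissible in (iii). It follows that
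$$\min_\Omega F\leq F(\bm{u})-\theta\langle\bm{g},\bm{u}-\bm{v}\rangle+\tfrac12Z^2\cdot Z^7\cdot Z\theta^2
=F(\bm{u})-\theta\langle\bm{g},\bm{u}-\bm{v}\rangle+\theta/2 .$$
Hence $\langle\bm{g},\bm{u}-\bm{v}\rangle\leq1$. \hfill$\square$

\subsection{Proof of Proposition \ref{pro-general}}

Divide $\bm{A}^\circ$, $\bm{b}^\circ$ and $\epsilon$ by $\rho$, and run A-SignLP. Lemma \ref{lem-normal} provides a witness. Proposition \ref{pro-sub} and Lemmas \ref{lem-growth}--\ref{lem-row} require of the instance only that $\bm{A}$ has entries in $[-3Z,1]$ and no zero column, and that $\bm{b}\geq-\one$. So the proof of Part 1 of Theorem \ref{th1} applies without change. \hfill$\square$

\section{Proofs of Technical Lemmas}

\subsection{Proof of Lemma \ref{lem-h}}

The identity in \eqref{klfacts} and the bounds on $h$ and $h'$ follow from $h'(u)=-\ln u$ and $h(u)=u(1+h'(u))$. The inequality in \eqref{klfacts} follows from
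$$u\ln(u/v)=-2u\ln\sqrt{v/u}\geq2u-2\sqrt{uv}.$$
For $r^2\in[1/Z,1]$ with $r>0$, the derivative of $r\mapsto\sqrt{h(r^2)}$ equals $h'(r^2)/\sqrt{1+h'(r^2)}$, which lies in $[0,\sqrt L]$. Therefore
$$\big(\sqrt{h(u_j)}-\sqrt{h(v_j)}\big)^2\leq L(\sqrt{u_j}-\sqrt{v_j})^2\leq L\,\kl(u_j,v_j).$$
To obtain \eqref{hell}, apply the reverse triangle inequality in the Euclidean norm to the vectors $(\sqrt{B_{ij}h(u_j)})_j$ and $(\sqrt{B_{ij}h(v_j)})_j$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem-normal}}

The first claim holds because $c_jA^\circ_{ij}\leq A_{ij}$. For the second, let $u_j^\circ:=x_j^\circ/c_j$. If column $j$ has a positive entry, then $\bm{A}^\circ_+\bm{x}^\circ\leq\one$ implies $u_j^\circ\leq1$, and we put $u_j^*:=\max\{u_j^\circ,1/Z\}$. In every other column, all nonzero entries of $\bm{A}$ equal $-3Z$, and we put $u_j^*:=1/Z$. Then $\bm{u}^*\in\Omega$ and $\bm{A}_+\bm{u}^*\leq(1+d/Z)\one\leq2\cdot\one$.

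If row $i$ of $\bm{A}$ contains an entry $-3Z$, then $(\bm{A}\bm{u}^*)_i\leq2-3\leq b_i$. Otherwise no entry of this row was truncated, and $0\leq u_j^*-u_j^\circ\leq1/Z$ on its support. In that case $(\bm{A}\bm{u}^*)_i\leq(\bm{A}^\circ\bm{x}^\circ)_i+d/Z\leq b_i$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem-growth}}

For every $t\geq1$, the definitions give
\begin{equation}\label{ratio}
\ln\bm{Y}_t(\bm{u})-\ln\bm{y}^{t-1}=\eta(\bm{A}\bm{u}-\bm{b})+\bm{z}^{t-1}-\bm{z}^{t-2}.
\end{equation}
Now use $\bm{A}\bm{u}=2\bm{A}_+\bm{u}-\bm{B}\bm{u}\leq8\cdot\one-\bm{B}\bm{u}$, together with $\bm{b}\geq-\one$ and $\bm{0}\leq\bm{z}^k\leq\eta\one$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem-energy}}

Let $\bm{u}^*$ be a witness. Put $\bm{w}^0:=\bm{B}^\top\bm{y}^{-1}$, so that $\bm{m}^k=\lambda\bm{w}^k\odot h'(\bm{u}^k)$ also holds for $k=0$. Define
$$E_k:=\langle\bm{m}^k,\bm{u}^*-\bm{u}^k\rangle+\lambda\langle\bm{y}^{k-1},\bm{H}^k\rangle .$$
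Since $\langle\bm{y}^{k-1},\bm{H}^k\rangle=\langle\bm{w}^k,h(\bm{u}^k)\rangle$ and $h$ is concave, $E_k\geq\lambda\langle\bm{w}^k,h(\bm{u}^*)\rangle\geq0$. Also $E_0\leq\lambda e^\eta\cdot3Znd\leq Z^2$.

The identity in \eqref{klfacts} gives
$$\langle\bm{m}^{k-1},\bm{u}^k-\bm{u}^{k-1}\rangle=\lambda\langle\bm{y}^{k-2},\bm{H}^k-\bm{H}^{k-1}+\bm{D}^k\rangle .$$
Therefore
\begin{equation}\label{Ediff}
E_k-E_{k-1}=\langle\bm{m}^{k-1}-\bm{m}^k,\bm{u}^k-\bm{u}^*\rangle+\lambda\langle\bm{y}^{k-1}-\bm{y}^{k-2},\bm{H}^k\rangle-\lambda\langle\bm{y}^{k-2},\bm{D}^k\rangle .
\end{equation}
Next, $\nabla F_k(\bm{u}^k)=\bm{m}^{k-1}-\bm{m}^k+\eta\bm{A}^\top\bm{y}^k+\nabla\Psi(\bm{u}^k)$. The properties of the witness and the convexity of $\Psi$ give
$$\eta\langle\bm{A}^\top\bm{y}^k,\bm{u}^k-\bm{u}^*\rangle\geq\langle\bm{y}^k,\bm{\ell}^k\rangle,\qquad
\langle\nabla\Psi(\bm{u}^k),\bm{u}^k-\bm{u}^*\rangle\geq-\Psi(\bm{u}^*)\geq-n .$$
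So \eqref{vi}, with $\bm{v}=\bm{u}^*$, implies
$$\langle\bm{m}^{k-1}-\bm{m}^k,\bm{u}^k-\bm{u}^*\rangle\leq n+1-\langle\bm{y}^k,\bm{\ell}^k\rangle .$$
Insert this into \eqref{Ediff} and sum over $k$. The result is $\sum_iQ_i^t\leq E_0-E_t+t(n+1)$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem-row}}

Fix a row, drop its index, and write the iteration as a subscript. Put
$$\Delta_k:=y_k-y_{k-1},\qquad \beta_k:=\kl(y_k,y_{k-1}),\qquad S:=\lambda\sum_{k=1}^ty_{k-2}D_k .$$
Recall that $\Delta_0=0$, $z_0=z_{-1}$, and $z_k=\lambda\min\{H_k,40L\}$ for $k\geq0$. By Lemma \ref{lem-growth}, $y_k\leq e^{10\eta}y_{k-1}$ for $0\leq k\leq t$. We split
\begin{equation}\label{split}
Q^t=\sum_{k=1}^t\big[y_k\ell_k-\Delta_{k-1}z_k\big]-\sum_{k=1}^t\Delta_{k-1}(\lambda H_k-z_k)+S .
\end{equation}

\textbf{The clipped part.} A term $\Delta_{k-1}(\lambda H_k-z_k)$ is positive only if $\Delta_{k-1}>0$ and $H_k>40L$. The first condition implies $k\geq2$. By Lemma \ref{lem-growth}, it also implies that this row of $\bm{B}\bm{u}^{k-1}$ is less than $10$. Hence $H_{k-1}\leq10L\leq H_k/4$, and \eqref{hell} gives $H_k\leq4LD_k$. Moreover, $\Delta_{k-1}\leq(e^{10\eta}-1)y_{k-2}\leq11\eta y_{k-2}$. Thus
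\begin{equation}\label{clipped}
\sum_{k=1}^t\Delta_{k-1}(\lambda H_k-z_k)\leq44\eta L\,S=0.44\,S .
\end{equation}

\textbf{Cancellation of the first-order terms.} By \eqref{ratio} and the definition of $\kl$,
\begin{align*}
y_k\ell_k&=\Delta_k+\beta_k-y_k(z_{k-1}-z_{k-2})\\
&=\Delta_k+\beta_k-(y_kz_{k-1}-y_{k-1}z_{k-2})+\Delta_kz_{k-2}.
\end{align*}
Summing over $k$ and using $\Delta_0=0$, we obtain
\begin{equation}\label{cancel}
\sum_{k=1}^t\big[y_k\ell_k-\Delta_{k-1}z_k\big]=R+\sum_{k=1}^{t-1}\big[\beta_k-\Delta_k(z_{k+1}-z_{k-2})\big],
\end{equation}
where
$$R:=y_t-y_0-y_tz_{t-1}+y_0z_{-1}+\beta_t+\Delta_tz_{t-2}.$$
By \eqref{klfacts}, $\sqrt{y_{t-1}}\leq\sqrt{y_t}+\sqrt{\beta_t}$, so $y_{t-1}\leq2y_t+2\beta_t$. Since $0\leq z_k\leq\eta$,
\begin{equation}\label{boundary}
R\geq(1-\eta)y_t-y_0+\beta_t-\eta y_{t-1}\geq(1-3\eta)y_t-y_0\geq y_t/2-y_0 .
\end{equation}

\textbf{Absorption of the second-order remainder.} Let $1\leq k\leq t-1$ and $\bar y_k:=\max\{y_k,y_{k-1}\}$. By \eqref{klfacts}, $|\Delta_k|\leq2\sqrt{\beta_k\bar y_k}$. Hence
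$$\Delta_k(z_{k+1}-z_{k-2})-\beta_k\leq\bar y_k(z_{k+1}-z_{k-2})^2\leq3\bar y_k\sum_{l=k-1}^{k+1}(z_l-z_{l-1})^2 .$$
The term with $l=0$ vanishes. For the other terms, $k-3\leq l-2\leq k-1$, so $\bar y_k\leq e^{30\eta}y_{l-2}\leq1.1\,y_{l-2}$.

The function $r\mapsto\min\{r^2,40L\}$ is $2\sqrt{40L}$-Lipschitz. With \eqref{hell}, this gives
$$(z_l-z_{l-1})^2\leq160L\lambda^2\big(\sqrt{H_l}-\sqrt{H_{l-1}}\big)^2\leq160L^2\lambda^2D_l=0.04\,\lambda D_l .$$
Each $l\in\{1,\ldots,t\}$ occurs for at most three values of $k$. Therefore
\begin{equation}\label{remainder}
\sum_{k=1}^{t-1}\big[\Delta_k(z_{k+1}-z_{k-2})-\beta_k\big]\leq9\cdot1.1\cdot0.04\,S\leq0.4\,S .
\end{equation}

Substituting \eqref{clipped}--\eqref{remainder} into \eqref{split} gives $Q^t\geq y_t/2-y_0+0.16\,S$. Since $S\geq0$, the lemma follows. \hfill$\square$

\end{document}
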